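\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\para}[1]{\vspace{.5em}\noindent\textbf{#1}~}

\begin{document}

\title{A Priori Optimality Bounds for Functional Liftings with Laplacian Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimality Bounds for Liftings with Laplacian Regularization}
\institute{}
\maketitle

\begin{abstract}
Functional lifting replaces a non-convex variational problem by a convex problem over measures. For Laplacian regularization, Vogt and Lellmann left open how to project a lifted solution to a function with a guarantee on its energy. We give liftings and projections with such guarantees in three settings, all with nonnegative data terms. The first consists of vectorial problems on domains in $\R^d$ with clamped boundary conditions, regularizer $\int|\Delta u|^p$ for $\max\{1,d/2\}<p<\infty$, and data terms with closed convex sublevel sets, such as robust penalties of affine residuals. Here the energy is globally optimal up to a factor that depends only on $p$ and the dimensions. For scalar problems with the same data terms and the absolute graph Laplacian, the factor is $2$. For scalar problems with the absolute Laplacian on a bounded-degree graph with $n$ vertices and arbitrary data terms on $L$ labels, a linear program of size $\exp(n^{1/m}\operatorname{polylog}(nL))$ gives the factor $O(\log^{9m}n)$, for every fixed $m$. The first bound fails for double-well data terms, and the third fails for the squared Laplacian.
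\keywords{variational methods \and curvature regularization \and functional lifting \and rounding \and optimality bounds.}
\end{abstract}

\section{Introduction}

Given a bounded open set $\Omega\subset\R^d$, we are interested in the global minimization of
\begin{equation}\label{eq:F}
 F(u)=\int_\Omega\rho(x,u(x))\,d\sigma(x)+\int_\Omega|\Delta u(x)|^p\,dx
\end{equation}
over functions $u\colon\Omega\to\R^s$. The data term $\rho\ge0$ need not be convex. The finite measure $\sigma$ is the Lebesgue measure for dense data and a sum of point masses for landmarks.

One source of non-convexity is robustness against outliers. Examples are the truncated distance $\min\{|z-b(x)|^2,1\}$ in landmark registration and the term $\varphi(|\langle\nabla I(x),z\rangle+\partial_tI(x)|)$ in optical flow, with $\varphi$ continuous, increasing and bounded \cite{black}. These terms are \emph{level-convex}: all sets $\{z:\rho(x,z)\le t\}$ are closed and convex. Their convex envelopes on $\R^s$ are constant and carry no information. A second source is ambiguous matching, which produces data terms with many wells.

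Functional lifting substitutes for $F$ a convex functional $\cF$ on measure-valued functions, with $\inf\cF\le\inf F$. To solve the original problem, one also needs a \emph{projection} that turns a lifted function $\mu$ into a function $u$. If $F(u)\le C\cF(\mu)$ always holds, then minimizing $\cF$ solves the original problem up to the factor $C$. We call this an a priori optimality bound.

\para{First-order problems}
For scalar problems with convex first-order regularization, the calibration method \cite{alberti} yields a lifting for which thresholding achieves $C=1$ \cite{pock}. Bounds with $C>1$ are known for metric labeling \cite{kt} and for its continuous counterpart \cite{lls}.

\para{Laplacian regularization}
Loewenhauser and Lellmann \cite{ll} lifted the discretized absolute Laplacian. Vogt and Lellmann \cite{vl} gave a continuous lifting for vectorial data and convex functions of the Laplacian. They observed that thresholding turns two crossing lines into functions with kinks, and they left projections with provable bounds as an open problem. Later work proves that liftings agree with $F$ on graphs \cite{vhbl,bsl}. It is also known that local liftings can have a gap \cite{korda,lavenant}. We are not aware of an earlier a priori bound for a lifting of \eqref{eq:F} with non-convex data terms.

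\para{Smooth selection}
Our analysis of vectorial problems draws on the search for smooth functions with values in prescribed convex sets. We use the Lipschitz selection theorem of Fefferman and Shvartsman \cite{fs} and adapt the stopping-time method of \cite{fil}. Within that theory, outliers were treated in \cite{fk} for scalar interpolation in the $C^m$ norm.

\para{Contribution}
In Section~\ref{sec:vec}, we consider vectorial problems with clamped boundary conditions and $\max\{1,d/2\}<p<\infty$. This includes the squared Laplacian for $d\le3$. For sums of level-convex data terms, we prove a bound that depends only on $d$, $s$ and $p$. The lifting acts on values and gradients, and the projection is a second convex problem.

Section~\ref{sec:abs} treats scalar problems with the absolute Laplacian of a graph. For sums of level-convex data terms, a projection between thresholding and averaging achieves the factor $2$. For arbitrary nonnegative data terms on finitely many labels, we obtain a polylogarithmic factor. The lifting needed for this has subexponential size on pixel grids.

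Section~\ref{sec:ex} shows that the first bound fails for double wells and for the lifting of \cite{vl}, and that the last one fails for the squared Laplacian.

\section{A constant optimality bound for vectorial problems}\label{sec:vec}

\subsection{Continuous formulation}

Fix $p$ with $\max\{1,d/2\}<p<\infty$. We minimize $F$ over the space $X$ of all $u\in W^{2,p}(\R^d;\R^s)$ that vanish outside $\Omega$. These functions are continuous. The data term is a Borel function with values in $[0,\infty]$. By the Calder\'on--Zygmund inequality, $c_p\int|D^2u|^p\le\int|\Delta u|^p$ on $X$ for some $c_p>0$ independent of $\Omega$. For $p=2$, equality holds with $c_2=1$.

A \emph{lifted function} is a measurable family $\mu=(\mu_x)_{x\in\R^d}$ of probability measures on pairs $(z,\xi)\in J:=\R^s\times\R^{s\times d}$ with $\iint(|z|+|\xi|)\,d\mu_x\,dx<\infty$. We require that the $z$-marginal $\bu_x$ of $\mu_x$ is weakly continuous in $x$ and equals $\delta_0$ outside $\Omega$. We define
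\begin{equation}
 \cF(\mu):=\iint\rho(x,z)\,d\bu_x(z)\,d\sigma(x)+\cR(\mu),\qquad
 \cR(\mu):=c_p\inf_A\iint|A|^p\,d\mu_x\,dx .
\end{equation}
The infimum runs over all Borel fields $A=(A_1,\dots,A_d)$ with $A_i(x,z,\xi)\in\R^{s\times d}$ and
\begin{equation}\label{eq:cont}
 \iint\partial_{x_i}\phi+\langle\nabla_z\phi,\xi_i\rangle+\langle\nabla_\xi\phi,A_i\rangle\,d\mu_x\,dx=0
\end{equation}
for all $i$ and all $\phi\in C_c^1(\R^d\times J)$. Here $\xi_i$ is the $i$-th column of $\xi$. For $d=1$, this is the phase-space formulation of splines in the Wasserstein space \cite{bgv}.

The constraint is linear and the cost is convex in $(\mu,A\mu)$, so $\cF$ is convex. For $u\in X$, the chain rule shows that $\mu_x=\delta_{(u(x),\nabla u(x))}$ and $A=D^2u$ satisfy \eqref{eq:cont}. Hence $\inf\cF\le\inf F$.

\para{Projection}
Thresholding creates kinks, while averaging is sensitive to small distant masses, which a robust data term hardly penalizes. We use instead the \emph{depth region} \cite{tukey} of a probability measure $\nu$ on $\R^s$,
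\[
 D_\tau(\nu):=\{z:\nu(H)\ge\tau\text{ for every closed half-space }H\ni z\}.
\]
It is a bounded intersection of closed half-spaces. By Rado's centerpoint theorem \cite{rado}, it is nonempty for $0<\tau\le1/(s+1)$. The projection of $\mu$ is the solution of the convex problem
\begin{equation}\label{eq:proj}
 \min\Big\{\int_\Omega|\Delta u|^p\,dx\ :\ u\in X,\ u(x)\in D_\tau(\bu_x)\text{ for all }x\Big\}.
\end{equation}

\begin{theorem}\label{thm:vec}
Let $\max\{1,d/2\}<p<\infty$. There are $\tau=\tau(d,s)>0$ and $C=C(d,s,p)$ with the following property. For every lifted function with $\cR(\mu)<\infty$, problem \eqref{eq:proj} has a unique solution $u^*$, and
\begin{equation}\label{eq:reg}
 \int_\Omega|\Delta u^*|^p\,dx\le C\,\cR(\mu).
\end{equation}
If $\rho$ is a finite sum of nonnegative level-convex data terms, then $F(u^*)\le C\cF(\mu)$. In particular, $\inf\cF\le\inf_XF\le C\inf\cF$ for such data terms.
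\end{theorem}

The data term is easy to estimate. Let $\rho$ be level-convex and $t<\rho(x,u^*(x))$. Some closed half-space contains $u^*(x)$ and misses $\{\rho(x,\cdot)\le t\}$. Thus $\bu_x(\rho(x,\cdot)>t)\ge\tau$, and integration over $t$ gives
\begin{equation}\label{eq:data}
 \rho(x,u^*(x))\le\tau^{-1}\int\rho(x,z)\,d\bu_x(z).
\end{equation}
The difficulty is \eqref{eq:reg}, because $\mu$ need not be a mixture of functions. We first satisfy the constraints of \eqref{eq:proj} at a bounded number of points, and then at all points.

\subsection{Projection at a bounded number of points}

\para{A majorant}
Fix a field $A$ of finite cost that satisfies \eqref{eq:cont}, and a nonzero $e\in L^p(\R^d)$ with $e(x)\ge\int|A|\,d\mu_x$. Choose $\max\{1,d/2\}<q<q'<p$ and set $h:=(M(e^{q'}))^{1/q'}$, where $M$ is the Hardy--Littlewood maximal operator. Then $e\le h$ almost everywhere and $\|h\|_p\le C\|e\|_p$. By the theorem of Coifman and Rochberg \cite{cr}, every cube $Q$ satisfies
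\begin{equation}\label{eq:A1}
 \Big(\frac1{|Q|}\int_Qh^q\Big)^{1/q}\le Ch_Q,\qquad h_Q:=\operatorname*{ess\,inf}_Qh>0 .
\end{equation}
Such weights were used for Sobolev extension problems in \cite{shv}. In this section, constants depend only on $d,s,p$ unless indicated otherwise.

We write $\ell_Q$ for the side length of $Q$, $x_Q$ for its center, and $t_Q:=\ell_Q^2h_Q$. With $\alpha:=2-d/q>0$, \eqref{eq:A1} implies
\begin{equation}\label{eq:decay}
 h_Q\le h_{Q'}\quad\text{and}\quad t_{Q'}\le C(\ell_{Q'}/\ell_Q)^\alpha\,t_Q\qquad\text{for }Q'\subset Q.
\end{equation}
In particular, $h_Q$ and $t_Q$ change by bounded factors under bounded dilations of $Q$.

Let $\|g\|_h:=\operatorname{ess\,sup}|D^2g|/h$. Let $P_Qg$ be the $L^2(Q)$-projection of $g$ onto the affine maps, and $|P|_Q:=\max_Q|P|$. Since $q>d/2$, the Sobolev--Poincar\'e inequality gives, for each $a\ge1$,
\begin{equation}\label{eq:sob}
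 |g-P_Qg|\le C_at_Q\ \text{ on }aQ\qquad\text{if }|D^2g|\le h\text{ on }aQ .
\end{equation}
We also need a pointwise interpolation inequality (cf.\ \cite{ms}):
\begin{equation}\label{eq:interp}
 |\nabla v|\le C\sqrt{t_Qh}\ \text{ a.e.\ on }Q\qquad\text{if }|v|\le t_Q\text{ and }|D^2v|\le h\text{ on }Q .
\end{equation}
To see this, take a cube $Q'\subset Q$ that contains $x$ and has side $r=\sqrt{t_Q/h(x)}\le\ell_Q$. The mean of $\nabla v$ on $Q'$ has norm at most $Ct_Q/r$. It differs from $\nabla v(x)$ by at most $Crh(x)$, by \eqref{eq:A1} and the Poincar\'e inequality on cubes shrinking to $x$.

For $v$ as in \eqref{eq:interp} and a cutoff function with $|D^i\theta|\le C\ell_Q^{-i}$, $i\le2$, it follows that $|D^2(\theta v)|\le Ch$ on $Q$.

\begin{proposition}\label{prop:few}
Let $S\subset\R^d$ have at most $N$ points, and let $\tau=1/(sN+1)$. There is a function $g$ with $\|g\|_h\le C_N$ and $g(x)\in D_\tau(\bu_x)$ for all $x\in S$.
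\end{proposition}

\begin{proof}
Constants may depend on $N$. Write $P_{x,z,\xi}(y):=z+\xi(y-x)$. Let $\nu_Q$ be the law of this affine map when $x$ is uniform in $Q$ and $(z,\xi)$ has law $\mu_x$.

\emph{Transport between cubes.} Let $\psi$ be a $C_c^1$ function on the space of affine maps that is $1$-Lipschitz for $|\cdot|_Q$. Insert $\phi=\chi(x)\psi(P_{x,z,\xi})$ with $\chi\in C_c^1(Q)$ into \eqref{eq:cont}. The derivatives of $P_{x,z,\xi}$ in $x$ and $z$ cancel. Therefore $f(x):=\int\psi(P_{x,z,\xi})\,d\mu_x$ has a weak gradient with $|\nabla f|\le C\ell_Qe$ on $Q$. The Poincar\'e inequality and Kantorovich--Rubinstein duality yield
\begin{equation}\label{eq:W1}
 W_1(\nu_{Q'},\nu_{Q''})\le Ct_Q
\end{equation}
for cubes $Q',Q''\subset Q$ of side at least $\ell_Q/(8N)$. Here $W_1$ is the transport distance for the norm $|\cdot|_Q$.

\emph{A coupling along a tree.} Let $r_0>\operatorname{diam}S$ and $r_j=2^{-j}r_0$. The \emph{clusters} of level $j$ are the connected components of $S$ when points at distance at most $r_j$ are joined. We regard clusters of different levels as distinct. They form a tree with root $S$, in which $\hat K$ denotes the parent of $K$.

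For a cluster $K$ of level $j$, choose a cube $Q_K$ of side $r_j$ centered at a point of $K$. Then $Q_K^*:=8NQ_K$ contains $Q_{\hat K}$ and the $r_j$-neighborhood of $K$. Gluing optimal couplings along the tree, we obtain random affine maps $P_K$ with laws $\nu_{Q_K}$ and, by \eqref{eq:W1},
\begin{equation}\label{eq:tree}
 \EE|P_K-P_{\hat K}|_{Q_K^*}\le Ct_{Q_K}.
\end{equation}
By \eqref{eq:decay}, these bounds decay geometrically with the level. If $K_j$ is the cluster of level $j$ that contains $x\in S$, then $P_{K_j}(x)$ therefore converges in $L^1$ to some $Z_x$. Summing \eqref{eq:tree} also shows $r_j\EE|\nabla P_{K_j}|\to0$. The law of $Z_x$ is thus the limit of the averages of $\bu_y$ over $y\in Q_{K_j}$, which is $\bu_x$.

\emph{A joint centerpoint.} By Rado's theorem in $\R^{s|S|}$, the set $D_\tau$ of the law of $Z=(Z_x)_{x\in S}$ contains a point $z^*$. Its components satisfy $z_x^*\in D_\tau(\bu_x)$. Moreover, $z^*=\EE[wZ]$ for a random variable $w$ with $0\le w\le1/\tau$ and $\EE w=1$. Otherwise, some closed half-space $H\ni z^*$ would miss the compact convex set of all such means, and $w=1_{Z\in H}/\PP(Z\in H)$ would give a contradiction.

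\emph{Interpolation.} For a cluster $K$ of level $j\ge1$, let $\theta_K$ be smooth, equal to $1$ within distance $r_j/8$ of $K$ and to $0$ beyond distance $r_j/2$, with $|D^i\theta_K|\le Cr_j^{-i}$. Define
\[
 g:=\EE[wP_S]+\sum_K\theta_K\,\EE[w(P_K-P_{\hat K})],
\]
where $P_S$ belongs to the root. The series converges uniformly. At $x\in S$, it telescopes to $\EE[wZ_x]=z_x^*$.

The Hessian of the term for $K$ is bounded by $Ch$, by \eqref{eq:tree}. It vanishes at $y$ unless $\operatorname{dist}(y,K)\in[r_j/8,r_j/2]$. In that case, $K$ contains all points of $S$ nearest to $y$. This happens for at most three clusters, so $\|g\|_h\le C$. \qed
\end{proof}

\subsection{Projection on the whole domain}

Given sets $K(x)$, we call $g$ a \emph{selection on $S$} if $g(x)\in K(x)$ for all $x\in S$. We use the following result \cite[Theorem~1.1]{fs}.

\smallskip
\noindent\emph{Let $K$ assign nonempty compact convex subsets of $\R^m$ to the points of a metric space. If $K$ has a $1$-Lipschitz selection on every set of at most $2^m$ points, then it has a $C(m)$-Lipschitz selection on the whole space.}
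\smallskip

The next lemma adapts the second-order case of \cite[Theorem~3]{fil} to our majorant. Choosing gradients by Lipschitz selection is an idea of Shvartsman; see the introduction of \cite{fs}.

\begin{lemma}\label{lem:fin}
There is $N_s$, depending only on $d$ and $s$, with the following property. Let $E\subset\R^d$ be finite, and let $K(x)\subset\R^s$ be closed and convex for $x\in E$. If every subset of at most $N_s$ points has a selection with $\|g\|_h\le1$, then $E$ has a selection with $\|g\|_h\le C$.
\end{lemma}

\begin{proof}
We use induction on $s$. The case $s=0$ is trivial, with $N_0=1$. Let $D=s(d+1)$ be the dimension of the space of affine maps, and set
\[
 k=N_{s-1},\qquad k'=(D+1)k,\qquad N_s=(2^{sd}D+1)k'.
\]
Choose one selection for each subset of at most $N_s$ points, and let $\cG$ be the convex hull of these finitely many functions. Let $\cG_S$ consist of the members of $\cG$ that are selections on $S$, and put
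\[
 \Pi_k(Q):=\bigcap_{S\subset E,\ |S|\le k}P_Q\cG_S .
\]
These sets are compact and convex. Fix a cube $Q_0$ with $E\subset\frac13Q_0$ and consider its dyadic subcubes. Two of them are \emph{near} if $5Q\cap5Q'\ne\emptyset$ and their sides differ by a factor of at most $4$. For near cubes and $g\in\cG$, \eqref{eq:sob} gives $|P_Qg-P_{Q'}g|_Q\le Ct_Q$.

\emph{Step 1: gradients.} Give the cubes the path metric in which near cubes are joined by an edge of length $\ell_Qh_Q+\ell_{Q'}h_{Q'}$. For $g\in\cG$, the map $Q\mapsto\nabla P_Qg$ is $C$-Lipschitz. For any $2^{sd}$ cubes $Q_i$, the convex sets $\{(P_{Q_i}g)_i:g\in\cG_S\}$ with $|S|\le k'$ have a common point, by Helly's theorem and the choice of $N_s$. Hence the quoted theorem applies to $Q\mapsto\nabla\Pi_{k'}(Q)$. It provides $G_Q\in\Pi_{k'}(Q)$ with
\begin{equation}\label{eq:grad}
 |\nabla G_Q-\nabla G_{Q'}|\le C\ell_Qh_Q\qquad\text{for near cubes}.
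\end{equation}

\emph{Step 2: stopping cubes.} Let $Q$ and $Q'$ be near. By Helly's theorem, the sets $\{P_Qg:g\in\cG_S,\ P_{Q'}g=G_{Q'}\}$ with $|S|\le k$ have a common point $P$. It satisfies $|P-G_{Q'}|_Q\le Ct_Q$. Thus, for a fixed constant $C_1$,
\begin{equation}\label{eq:P}
 P\in\Pi_k(Q)\qquad\text{and}\qquad|\nabla P-\nabla G_Q|\le C_1\ell_Qh_Q .
\end{equation}
Let $\lambda\ge1$ be a constant to be chosen. Only constants written $C_\lambda$ depend on it. Call $Q$ \emph{wide} if some $P$ with \eqref{eq:P} has $|P(x_Q)-G_Q(x_Q)|=\lambda t_Q$. Otherwise, by convexity, this distance is below $\lambda t_Q$ for all $P$ with \eqref{eq:P}. Therefore
\begin{equation}\label{eq:close}
 |G_Q-G_{Q'}|_Q\le C\lambda t_Q\qquad\text{if $Q$ is not wide and $Q'$ is near $Q$}.
\end{equation}
Call $Q$ \emph{resolved} if $5Q$ contains at most one point of $E$, or if $5Q\subset5W$ for some wide cube $W$. The maximal resolved cubes form a finite partition of $Q_0$.

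\emph{Step 3: local selections.} We claim that each maximal resolved cube $Q$ admits a selection $g_Q$ on $E\cap2Q$ with
\begin{equation}\label{eq:local}
 \|g_Q\|_h\le C_\lambda\qquad\text{and}\qquad|g_Q-G_Q|\le C_\lambda t_Q\ \text{ on }2Q .
\end{equation}
If $|E\cap5Q|\le1$, take $g_Q\in\cG_{E\cap5Q}$ with $P_Qg_Q=G_Q$.

Otherwise, $5Q\subset5W$ with $W$ wide. Consider $Q$ and its ancestors up to side $\ell_W$. The last of these cubes is near $W$, and if it is $Q$ itself, then $Q=W$. The proper ancestors of $Q$ are not wide. We sum \eqref{eq:grad} and \eqref{eq:close} along this chain, using \eqref{eq:decay} and $\ell_{Q'}h_{Q'}=\sqrt{t_{Q'}h_{Q'}}$. This gives $t_Q\le Ct_W$ and
\[
 |G_Q(x_Q)-G_W(x_Q)|\le C\lambda t_W,\qquad|\nabla G_Q-\nabla G_W|\le C\sqrt{t_Wh_Q}.
\]
In particular, $G_Q-G_W$ varies by at most $Ct_W$ on $3Q$. Let $P$ be a witness that $W$ is wide. On $5W$, the map $P-G_W$ is within $Ct_W$ of a constant vector of length $\lambda t_W$. Hence there are $P'\in\{G_W,P\}$ and $a\in\R^s$ with
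\[
 \lambda t_W/2\le|a|\le C\lambda t_W,\qquad|P'-G_Q-a|\le Ct_W\ \text{ on }3Q .
\]

Set $\hat a=a/|a|$. Given $S\subset E\cap2Q$ with $|S|\le k$, choose $g,g'\in\cG_S$ with $P_Qg=G_Q$ and $P_Wg'=P'$. By \eqref{eq:sob}, \eqref{eq:interp} and the bounds above, $v:=g'-g$ satisfies
\[
 |v-a|\le Ct_W,\qquad|\nabla v|\le C\sqrt{t_Wh},\qquad|D^2v|\le2h\qquad\text{on }3Q .
\]
Let $C_2$ be the constant in \eqref{eq:sob} for $3Q$. Then $\beta:=C_2t_Q-\langle\hat a,g-G_Q\rangle$ lies in $[0,2C_2t_Q]$ on $3Q$. Fix $\lambda$ so large that $\langle\hat a,v\rangle\ge\max\{t_W,\beta\}$ there, and put $y:=v/\langle\hat a,v\rangle$.

At each point, $g+\beta y$ is a convex combination of $g$ and $g'$. It is therefore a selection on $S$. Moreover,
\[
 f:=g+\beta y-G_Q-C_2t_Q\hat a
\]
takes values in the hyperplane $\hat a^\perp$. On $3Q$, we have $|y|\le C_\lambda$, $|\nabla y|\le C_\lambda\sqrt{h/t_W}$, $|D^2y|\le C_\lambda h/t_W$ and $|\nabla\beta|\le C\sqrt{t_Qh}$. Thus $|f|\le C_\lambda t_Q$ and $|D^2f|\le C_\lambda h$. A cutoff outside $2Q$ makes $f$ a global function with $\|f\|_h\le C_\lambda$.

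Now apply the induction hypothesis in $\hat a^\perp$. As points, take $E\cap2Q$ and the vertices of $Q$. As sets, take
\[
 \{z\in\hat a^\perp:\ |z|\le C_\lambda t_Q,\ G_Q(x)+C_2t_Q\hat a+z\in K(x)\},
\]
with $K(x)=\R^s$ for $x\notin E$. We obtain a selection $f_Q$ with $\|f_Q\|_h\le C_\lambda$. The bounds at the vertices and \eqref{eq:sob} give $|f_Q|\le C_\lambda t_Q$ on $2Q$. Hence $g_Q:=G_Q+C_2t_Q\hat a+f_Q$ satisfies \eqref{eq:local}.

\emph{Step 4: patching.} Let $Q\ne Q'$ be maximal resolved cubes with $\frac32Q\cap\frac32Q'\ne\emptyset$. If $\ell_{Q'}\le\ell_Q/4$, the fivefold dilate of the parent of $Q'$ would lie in $5Q$, and this parent would be resolved. So the sides differ by a factor of at most $2$. Both cubes are near the parent of $Q$, which is not wide. Hence $|G_Q-G_{Q'}|\le C_\lambda t_Q$ on $2Q$.

Take a partition of unity $\theta_Q\ge0$ on $Q_0$, with supports in $\frac32Q$ and $|D^i\theta_Q|\le C\ell_Q^{-i}$. Then $g:=\sum_Q\theta_Qg_Q$ is a selection on $E$. On $Q'$, write $g=G_{Q'}+\sum_Q\theta_Q(g_Q-G_{Q'})$. The sum has a bounded number of terms, so $|D^2g|\le C_\lambda h$ by \eqref{eq:local} and \eqref{eq:interp}. Finally, we extend $g$ to $\R^d$ by cutting off $g-P_{Q_0}g$ outside $\frac13Q_0$. \qed
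\end{proof}

\begin{proof}[of Theorem~\ref{thm:vec}]
Let $\tau=1/(sN_s+1)$ and $K(x)=D_\tau(\bu_x)$, so that $K(x)=\{0\}$ outside $\Omega$. By Proposition~\ref{prop:few} and Lemma~\ref{lem:fin}, every finite set has a selection with $\|g\|_h\le C$. The functions with this bound that vanish at $d+1$ fixed affinely independent points outside $\Omega$ form a compact set for locally uniform convergence. By the finite intersection property, one of them is a selection on all of $\R^d$.

This function is feasible in \eqref{eq:proj}, and $\int|\Delta g|^p\le C\int h^p\le C\int e^p$. The feasible set is closed and convex, and $\|\Delta\cdot\|_p$ is a complete uniformly convex norm on $X$. So \eqref{eq:proj} has a unique solution. Taking the infimum over $e$ and $A$ and using Jensen's inequality proves \eqref{eq:reg}. The bound on $F(u^*)$ follows by applying \eqref{eq:data} to each summand of $\rho$. \qed
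\end{proof}

\section{Optimality bounds for the discretized absolute Laplacian}\label{sec:abs}

For $p=1$, the maximal function argument is not available. For scalar data, we can use the order of $\R$ instead.

\para{Discretization}
Let $V$ be the vertex set of an undirected graph with $n\ge2$ vertices, and let $\Delta u(x):=\sum_{y\sim x}(u(y)-u(x))$. On a pixel grid, this is the standard Laplacian with Neumann or periodic boundary conditions. For $u\colon V\to\R$ and $\rho\ge0$, set
\[
 F(u):=\sum_x\rho(x,u(x))+\|\Delta u\|_1 .
\]
The \emph{stencil} of $x$ consists of $x$ and its neighbors. A \emph{lifted function of level $k$} is a family $\pi$ that assigns to each union of at most $k$ stencils a joint law of the values on it. These laws must have finite first moments and agree on overlaps. We write $\bu_x$ for the law at $x$, and $\EE$, $\PP$ for local expectations and probabilities. The lifted functional is linear:
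\[
 \cF(\pi):=\sum_x\EE\,\rho(x,u(x))+\cR(\pi),\qquad\cR(\pi):=\sum_x\EE|\Delta u(x)| .
\]
Again, $\inf\cF\le\inf F$. With finitely many labels, this is a linear program of Sherali--Adams type.

We rely on two facts, which together form a discrete version of Kato's inequality \cite{kato}. First, $\sum_x\Delta f(x)=0$ for every $f$. Applying this to $f=\EE u$ gives
\begin{equation}\label{eq:neg}
 \cR(\pi)=2\sum_x\EE(\Delta u(x))_- .
\end{equation}
Second,
\begin{equation}\label{eq:touch}
 f\ge f'\ \text{ and }\ f(x)=f'(x)\qquad\Longrightarrow\qquad\Delta f(x)\ge\Delta f'(x).
\end{equation}
For instance, they imply $\|\Delta\max_jf_j\|_1\le\sum_j\|\Delta f_j\|_1$.

\para{Integrated thresholds}
Thresholding at $t\in(0,1)$ gives the function $q_t(x):=\max\{z:\bu_x([z,\infty))\ge t\}$, which is nonincreasing in $t$. Let $U_t:=\int_0^tq_r\,dr$. For a given $x$, enlarge the probability space of its stencil by a uniform variable $\omega_x\in(0,1)$ with $u(x)=q_{\omega_x}(x)$. Then $U_t(y)\ge\EE[u(y);\omega_x<t]$ for every $y$ in the stencil, with equality for $y=x$. Therefore
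\begin{equation}\label{eq:press}
 \Delta U_t(x)=\EE[\Delta u(x);\omega_x<t]+P_t(x)\qquad\text{with }P_t(x)\ge0 .
\end{equation}

\subsection{Level-convex data terms}

For $0<\delta<1$ and $t\in[0,1-\delta]$, we define the projection $u^t:=\delta^{-1}\int_t^{t+\delta}q_r\,dr$. It becomes thresholding as $\delta\to0$ and averaging as $\delta\to1$.

\begin{theorem}\label{thm:two}
Let $\pi$ be a lifted function of level $1$, and let $\rho$ be a finite sum of nonnegative level-convex data terms on $\R$. Then $\|\Delta u^t\|_1\le\cR(\pi)/\delta$ for every $t$. The mean of $\rho(x,u^t(x))$ over $t\in[0,1-\delta]$ is at most $\EE\,\rho(x,u(x))/(1-\delta)$. For $\delta=\frac12$, the mean of $F(u^t)$ is therefore at most $2\cF(\pi)$.
\end{theorem}

\begin{proof}
Summing \eqref{eq:press} over $x$ and using $\sum_x\EE\Delta u(x)=0$, we find
\[
 \sum_xP_t(x)=-\sum_x\EE[\Delta u(x);\omega_x<t]=\sum_x\EE[\Delta u(x);\omega_x\ge t].
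\]
Also, $\delta\Delta u^t(x)=\EE[\Delta u(x);t\le\omega_x<t+\delta]+P_{t+\delta}(x)-P_t(x)$. We use the first expression for the sum of $P_t$ and the second for the sum of $P_{t+\delta}$. The three ranges of $\omega_x$ that occur are disjoint, so $\delta\|\Delta u^t\|_1\le\cR(\pi)$.

Next, let $I$ be a closed interval, and let $\bu_x$ have mass $a$ above $I$ and mass $b$ below $I$. Then $u^t(x)\in I$ whenever $a\le t\le1-\delta-b$. The fraction of parameters $t$ with $u^t(x)\notin I$ is thus at most $(a+b)/(1-\delta)$. Apply this to the sublevel sets of each summand of $\rho(x,\cdot)$ and integrate over the levels. \qed
\end{proof}

\subsection{Arbitrary data terms}

For a general data term, a value between two labels can be arbitrarily expensive. The projection must then choose among the labels in the support of $\bu_x$.

\begin{theorem}\label{thm:all}
There is an absolute constant $C$ with the following property. Let $1\le m\le\log_2n$ be an integer and $L\ge2$. Let $\pi$ be a lifted function of level at least $Cmn^{1/m}\ln L$ with at most $L$ values at each vertex. Then there is a random function $\tilde u\colon V\to\R$ such that, with $K=(C\log n)^{9m}$,
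\begin{equation}\label{eq:round}
 \PP(\tilde u(x)=z)\le K\bu_x(\{z\})\ \text{ for all }x,z,\qquad\EE\|\Delta\tilde u\|_1\le K\cR(\pi).
\end{equation}
It has finitely many outcomes, and $\EE F(\tilde u)\le K\cF(\pi)$ for every data term $\rho\ge0$.
\end{theorem}

The proof conditions $\pi$ until no vertex is strongly correlated with many others, as in \cite{brs,rt}. It then forms pieces of small support above a common floor, rounds them recursively, and takes their maximum. The overlap of the pieces is controlled by random shifts, as in \cite{ls}. The resulting trade-off resembles that of \cite{abs}.

\begin{proof}
Conditioning on an event at one vertex lowers the level by one. A vertexwise map of independent copies of a lifted function is a lifted function of the same level.

Let $\Lambda:=\max\{\Lambda_0,\lceil\log_2n\rceil\}$ for a large absolute integer $\Lambda_0$. Let $\ell:=(n+1)^{1/m}$ and $k_0:=\lceil32\ell\ln L\rceil$. Call $x$ \emph{undetermined} if $\bu_x$ is not a Dirac mass. We prove the following by induction on $i\le m$: if $\pi$ has level at least $1+i(k_0+1)$ and fewer than $\ell^i$ undetermined vertices, then \eqref{eq:round} holds with $K_i=(C\Lambda^9)^i$. For $i=0$, $\pi$ is an ordinary function. The case $i=m$ is the theorem.

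\emph{Step 1: conditioning.} For $j\in V$, the event $b_j:=\{u(j)\ge q_{1/2}(j)\}$ has probability at least $\frac12$. Set
\[
 B_j:=\{x:\PP(u(x)>q_{1/2}(x)\mid b_j)\ge\tfrac34\}.
\]
Without the conditioning, the probability in this definition is below $\frac12$. By Pinsker's inequality, the mutual information of $u(x)$ and $1_{b_j}$ is at least $\frac1{16}$ for $x\in B_j$.

As long as $|B_j|\ge\ell^{i-1}$ for some $j$, condition on $b_j$ or its complement, with the respective probabilities, and update all definitions. Each step lowers the sum of the entropies of the $\bu_x$ by at least $\ell^{i-1}/16$ in expectation. This sum is initially at most $\ell^i\ln L$. So the process stops within $k_0$ steps with probability at least $\frac12$, and otherwise we restart it. Since the conditioned laws average to $\pi$, this costs a factor of at most $2$ in \eqref{eq:round}. We may now assume that $|B_j|<\ell^{i-1}$ for all $j$.

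\emph{Step 2: a common majorant.} With an independent copy $u'$ of $u$, let
\[
 \kappa(x):=\EE|\Delta u(x)|+\EE|\Delta(u\vee u')(x)| .
\]
By \eqref{eq:neg} and \eqref{eq:touch}, $\sum_x\kappa(x)\le3\cR(\pi)$. Conditioning on $b_j$ increases $\kappa$ by a factor of at most $4$. Since $\int_0^1U_t\,dt=\frac12\EE(u\vee u')$, integration of \eqref{eq:press} gives $\int_0^1P_t\,dt\le\kappa$. Hence $\int_0^1|\Delta U_t|\,dt\le2\kappa$.

Let $q_t^j$ denote the thresholds after conditioning on $b_j$, and let $\gamma:=1/(64\Lambda)$. Applying the last bound to the conditioned laws yields
\begin{equation}\label{eq:smooth}
 |\Delta\bar q_t^j|\le8\gamma^{-2}\kappa\qquad\text{for}\quad\bar q_t^j:=\gamma^{-2}\int_0^\gamma\!\!\int_0^\gamma q_{t+a+b}^j\,da\,db .
\end{equation}
Next, if $T$ is the pointwise $r$-th largest of functions $u_1,\dots,u_w$, then
\begin{equation}\label{eq:order}
 |\Delta T|\le\sum_{a,b=1}^w\big(|\Delta u_a|+|\Delta(u_a\vee u_b)|\big).
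\end{equation}
Indeed, order the functions decreasingly at $x$, and let $S_r$ be the pointwise sum of the $r$ largest. By \eqref{eq:touch}, $d_r:=\Delta S_r(x)-\sum_{a\le r}\Delta u_a(x)\ge0$. Now \eqref{eq:order} follows from $\Delta T(x)=\Delta u_r(x)+d_r-d_{r-1}$ and $\sum_rS_r=\sum_{a\le b}u_a\vee u_b$.

\emph{Step 3: the floor.} Choose independent $\xi_j\in\{0,\dots,\Lambda\}$ with $\PP(\xi_j\ge a)=2^{-a}$ for $a=0,\dots,\Lambda$. With $t_j:=\frac78-4\gamma\xi_j$, define
\[
 g_j^+:=\bar q_{t_j}^j,\qquad g_j^-:=\bar q_{t_j+4\gamma}^j,\qquad g:=\max_jg_j^-,\qquad A_j:=\{g_j^+>g\}.
\]
By \eqref{eq:neg}, \eqref{eq:touch} and \eqref{eq:smooth}, $\|\Delta g\|_1\le C\Lambda^2\cR(\pi)$. We have $g(x)\ge g_x^-(x)\ge q_{1/2}(x)$ and $g_j^+\le q_{3/4}^j$. Therefore $A_j\subset B_j$.

We claim that, with probability at least $\frac12$, every vertex lies in at most $30\Lambda$ of the sets $A_j$. Fix $x$, and let $z^*\ge-\infty$ be minimal with $\sum_j\PP(g_j^-(x)>z^*)\le2\Lambda$. By independence, $g(x)\ge z^*$ with probability at least $1-e^{-2\Lambda}$. Raising $\xi_j$ by one turns $g_j^-$ into $g_j^+$. Hence
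\[
 \PP(g_j^+(x)>z^*)\le2\,\PP(g_j^-(x)>z^*)+2^{-\Lambda}.
\]
The number of $j$ with $g_j^+(x)>z^*$ is thus a sum of independent indicators with mean at most $5\Lambda$. By the Chernoff bound, it exceeds $30\Lambda$ with probability at most $2^{-30\Lambda}$. A union bound proves the claim, and we fix such shifts.

\emph{Step 4: the pieces.} Let $T_j$ be the $\lceil(t_j+3\gamma)w\rceil$-th largest of $w=\lceil C\Lambda^4\rceil$ independent copies of $\pi$ conditioned on $b_j$. Set
\[
 I_j(x):=[q_{t_j+4\gamma}^j(x),\,q_{t_j+2\gamma}^j(x)]\subset[g_j^-(x),\,g_j^+(x)].
\]
By Hoeffding's inequality, $T_j(x)\notin I_j(x)$ has probability at most $\varepsilon:=e^{-\Lambda^2}$. This remains true if two of the copies are fixed. Define the lifted functions
\[
 y_j:=(T_j-g_j^+)_+,\qquad v_j:=(\min\{T_j,g_j^+\}-g)_+=(T_j-y_j-g)_+ .
\]
The piece $v_j$ vanishes outside $A_j$ and has at most $L$ values at each vertex. By \eqref{eq:neg} and \eqref{eq:touch},
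\begin{align*}
 \cR(y_j)&\le2\sum_x\EE\big[\,|\Delta T_j(x)|+|\Delta g_j^+(x)|\,;\ T_j(x)>g_j^+(x)\big],\\
 \cR(v_j)&\le2\sum_{x\in A_j}\big(\EE|\Delta T_j(x)|+|\Delta g(x)|\big)+2\cR(y_j).
\end{align*}
Each term of \eqref{eq:order} involves at most two copies. Therefore $\EE|\Delta T_j|\le Cw^2\kappa$ and $\cR(y_j)\le C\varepsilon w^2\cR(\pi)$. The bounded overlap and $n\varepsilon\le1$ give
\begin{equation}\label{eq:pieces}
 \sum_j\cR(v_j)\le C\Lambda^9\,\cR(\pi).
\end{equation}

\emph{Step 5: recombination.} Since $|A_j|<\ell^{i-1}$, the induction hypothesis rounds each $v_j$ to a random function $\tilde v_j$. Let $\tilde u:=g+\max_j\tilde v_j$. By \eqref{eq:pieces}, $\EE\|\Delta\tilde u\|_1\le C\Lambda^9K_{i-1}\cR(\pi)$.

Call the outcome \emph{good} if every $\tilde v_j(x)$ equals $(z_j(x)-g(x))_+$ for some $z_j(x)\in I_j(x)$. By the induction hypothesis, this fails with probability at most $n^2K_{i-1}\varepsilon$. That is at most $\frac12$ for large $\Lambda_0$. For a good outcome, $\max_jz_j\ge g$ and hence $\tilde u=\max_jz_j$.

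It remains to bound the probability of a good outcome with $\tilde u(x)=z$. If $\bu_x(\{z\})\ge\gamma$, it is trivially at most $\bu_x(\{z\})/\gamma$. Suppose that $\bu_x(\{z\})<\gamma$. Then $z\in I_j(x)$ implies $g_j^-(x)<z<g_j^+(x)$, since equality would force $q_t^j(x)=z$ on an interval of length $2\gamma$. In particular, $z>g(x)$: otherwise, an index with $g_j^-(x)=g(x)$ would have $z_j(x)=z=g_j^-(x)$.

So there is $j$ with $x\in A_j$, $g(x)<z<g_j^+(x)$ and $\tilde v_j(x)=z-g(x)$. For each $j$, this has probability at most
\[
 K_{i-1}\PP(T_j(x)=z)\le2wK_{i-1}\bu_x(\{z\}),
\]
and at most $30\Lambda$ indices occur. Conditioning on a good outcome costs another factor $2$ and completes the induction. \qed
\end{proof}

\para{Complexity}
On a graph of bounded degree with $L$ labels per vertex, the lifting of level $k$ has size $(nL)^{O(k)}$. The proof is constructive: its recursion has depth $m$ and branching $n$, and the local laws of $T_j$ can be enumerated in $(nL)^{O(kw)}$ operations. Solving and rounding thus take $\exp(n^{1/m}\operatorname{polylog}(nL))$ operations in expectation, times a polynomial in the bit length of the input. A fixed $m$ gives a polylogarithmic factor. For any $\eta>0$ and large $n$, the choice $m=\lfloor\eta\log n/(10\log\log n)\rfloor$ gives the factor $n^\eta$ in quasi-polynomial time.

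\section{Counterexamples}\label{sec:ex}

\para{Double wells}
Theorem~\ref{thm:vec} does not extend to data terms with two wells. We use a branched function, as in \cite{korda,lavenant}. Let $d=p=2$ and $s=1$, with the Lebesgue measure on the unit disk. In polar coordinates, let $w=\theta(r)\cos(\varphi/2)$ with $0\ne\theta\in C_c^\infty(0,1)$. This function is defined up to sign. Take $\rho(x,z)=\lambda(|z|-|w(x)|)^2$.

The lifted function with masses $\frac12$ at $\pm(w,\nabla w)$ has a finite energy that is independent of $\lambda$. If $\inf F$ stayed bounded as $\lambda\to\infty$, a weak limit $u\in X$ would satisfy $|u|=|w|$. On almost every circle with $\theta(r)\ne0$, it would be a periodic $C^1$ function whose only zero is simple. This is impossible, so $\inf F/\inf\cF$ is unbounded.

\para{The lifting with concave test functions}
The lifting of \cite{vl} acts on values only. It admits no bound as in Theorem~\ref{thm:vec}, even for $d=s=1$ and $p=2$. Its regularizer is the supremum of $\iint(\psi_{xx}-\frac14\psi_z^2)\,d\bu_x\,dx$ over $C^2$ functions $\psi$ that are concave in $z$ and compactly supported in $x$.

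Let $\Omega=(-2,2)$ and $w=(1+|x|)\theta(x)$, where $0\le\theta\in C_c^\infty(\Omega)$ equals $1$ on $[-1,1]$. For small $\varepsilon>0$, put
\[
 u_1=-w,\qquad u_2=\tfrac{1-\varepsilon}{\varepsilon}\,w,\qquad\bu=(1-\varepsilon)\delta_{u_1}+\varepsilon\delta_{u_2}.
\]
Integration by parts and concavity give $\int\psi_{xx}(x,u_i)\,dx\le\int\psi_z(x,u_i)\,du_i''$. The two kinks together contribute $2(1-\varepsilon)\big(\psi_z(0,u_2(0))-\psi_z(0,u_1(0))\big)\le0$. The lifted regularizer is therefore $O(1/\varepsilon)$.

Let $\rho(x,z)=\varepsilon^{-4}$ if $|x|<\varepsilon^2$ and $z\ne u_1(x)$, and $\rho=0$ otherwise. This data term is level-convex, and the total lifted energy is $O(1/\varepsilon)$. If $u\in X$ has data cost below $\varepsilon^{-2}$, it agrees with $u_1$ on sets of positive measure in both $(-\varepsilon^2,0)$ and $(0,\varepsilon^2)$. Its derivative then takes the values $1$ and $-1$ there, so $\int|u''|^2\ge2\varepsilon^{-2}$. Hence $\inf F\ge\varepsilon^{-2}$.

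\para{The squared graph Laplacian}
Theorem~\ref{thm:all} fails on general graphs if $\|\Delta u\|_1$ is replaced by $\|\Delta u\|_2^2$. By \cite{grig}, there are arbitrarily large unsatisfiable systems of $M$ linear equations modulo $2$ with the following properties. Each equation has three variables, and each variable occurs twice. Moreover, the sets of at most $cM$ variables carry consistent laws that satisfy all equations within them.

Take the incidence graph of such a system. Allow the labels $\{0,1\}$ at a variable, $\{0,\frac23\}$ at an even equation and $\{\frac13,1\}$ at an odd one. Every labeling has $|\Delta u|\ge1$ at some equation. Attach a path of $M^2$ vertices to each variable. For given values at the variable and its two equations, there are values on the path with $\Delta u=0$ at the variable and $\Delta u=O(M^{-2})$ along the path. Allow these values as labels, so that $L\le8$.

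The consistent laws now define a lifted function of level $c'M$ with energy $O(1/M)$. Since $n$ is of order $M^3$, the gap is at least of order $n^{1/3}$ at a level of order $n^{1/3}$.

\section{Conclusion}

We have shown that liftings with Laplacian regularization admit projections with a priori optimality bounds in three settings. For level-convex data terms, the bounds depend on neither the data nor a grid size. For the scalar absolute Laplacian, larger liftings give polylogarithmic bounds for arbitrary nonnegative data terms.

The constants in Theorems~\ref{thm:vec} and~\ref{thm:all} are large, and we have neither analyzed a discretization of \eqref{eq:cont} nor run experiments. We do not know whether Theorem~\ref{thm:two} has a vectorial analogue, or whether a polylogarithmic factor in Theorem~\ref{thm:all} can be reached with a lifting of polynomial size.

\begin{thebibliography}{99}
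\bibitem{alberti} Alberti, G., Bouchitt\'e, G., Dal Maso, G.: The calibration method for the Mumford--Shah functional and free-discontinuity problems. Calc. Var. \textbf{16} (2003)
\bibitem{abs} Arora, S., Barak, B., Steurer, D.: Subexponential algorithms for unique games and related problems. J. ACM \textbf{62} (2015)
\bibitem{brs} Barak, B., Raghavendra, P., Steurer, D.: Rounding semidefinite programming hierarchies via global correlation. In: FOCS (2011)
\bibitem{bgv} Benamou, J.D., Gallou\"et, T., Vialard, F.X.: Second-order models for optimal transport and cubic splines on the Wasserstein space. Found. Comput. Math. \textbf{19} (2019)
\bibitem{black} Black, M.J., Anandan, P.: The robust estimation of multiple motions: parametric and piecewise-smooth flow fields. Comput. Vis. Image Underst. \textbf{63} (1996)
\bibitem{bsl} Bostelmann, J., Saier, S., Lellmann, J.: Young measures for sublabel-accurate lifting methods beyond TV regularization. arXiv:2612.34592 (2026)
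\bibitem{cr} Coifman, R.R., Rochberg, R.: Another characterization of BMO. Proc. Amer. Math. Soc. \textbf{79} (1980)
\bibitem{fil} Fefferman, C., Israel, A., Luli, G.K.: Finiteness principles for smooth selection. Geom. Funct. Anal. \textbf{26} (2016). arXiv:1511.04804
\bibitem{fk} Fefferman, C., Klartag, B.: Fitting a $C^m$-smooth function to data II. Rev. Mat. Iberoam. \textbf{25} (2009)
\bibitem{fs} Fefferman, C., Shvartsman, P.: Sharp finiteness principles for Lipschitz selections. Geom. Funct. Anal. \textbf{28} (2018). arXiv:1801.00325
\bibitem{grig} Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor. Comput. Sci. \textbf{259} (2001)
\bibitem{kato} Kato, T.: Schr\"odinger operators with singular potentials. Israel J. Math. \textbf{13} (1972)
\bibitem{kt} Kleinberg, J., Tardos, \'E.: Approximation algorithms for classification problems with pairwise relationships. J. ACM \textbf{49} (2002)
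\bibitem{korda} Korda, M., Rios-Zertuche, R.: The gap between a variational problem and its occupation measure relaxation. arXiv:2205.14132 (2022)
\bibitem{lavenant} Lavenant, H.: Lifting functionals defined on maps to measure-valued maps via optimal transport. arXiv:2309.02260 (2023)
\bibitem{lls} Lellmann, J., Lenzen, F., Schn\"orr, C.: Optimality bounds for a variational relaxation of the image partitioning problem. J. Math. Imaging Vis. \textbf{47} (2013)
\bibitem{ls} Linial, N., Saks, M.: Low diameter graph decompositions. Combinatorica \textbf{13} (1993)
\bibitem{ll} Loewenhauser, B., Lellmann, J.: Functional lifting for variational problems with higher-order regularization. In: Imaging, Vision and Learning Based on Optimization and PDEs. Springer (2018)
\bibitem{ms} Maz'ya, V., Shaposhnikova, T.: On pointwise interpolation inequalities for derivatives. Math. Bohem. \textbf{124} (1999)
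\bibitem{pock} Pock, T., Cremers, D., Bischof, H., Chambolle, A.: Global solutions of variational models with convex regularization. SIAM J. Imaging Sci. \textbf{3} (2010)
\bibitem{rado} Rado, R.: A theorem on general measure. J. London Math. Soc. \textbf{21} (1946)
\bibitem{rt} Raghavendra, P., Tan, N.: Approximating CSPs with global cardinality constraints using SDP hierarchies. In: SODA (2012)
\bibitem{shv} Shvartsman, P.: Whitney-type extension theorems for jets generated by Sobolev functions. Adv. Math. \textbf{313} (2017)
\bibitem{tukey} Tukey, J.W.: Mathematics and the picturing of data. In: Proc. ICM Vancouver, vol.~2 (1975)
\bibitem{vhbl} Vogt, T., Haase, R., Bednarski, D., Lellmann, J.: On the connection between dynamical optimal transport and functional lifting. arXiv:2007.02587 (2020)
\bibitem{vl} Vogt, T., Lellmann, J.: Functional liftings of vectorial variational problems with Laplacian regularization. In: SSVM (2019). arXiv:1904.00898
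\end{thebibliography}

\end{document}
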